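# Learnable Need Not Mean Affordable: The Worst-Case Cost of Calibration under Fixed Polynomial Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

A response class can admit one calibration for all horizons and still require doubly exponentially many observations. Anonymous (2026) characterized the orthogonal classes on a finite graph for which noisy short paths support reliable decisions on all paths, leaving the cost class-dependent. We determine its worst-case order when the graph is fixed and the class is defined by a fixed finite list of integer polynomial identities among the $r\times r$ responses and their transposes. Whenever such a class is learnable, $2^{2^{O(r^2)}}$ repeats suffice at fixed noise and precision, and an exact linear table has $2^{O(r^2)}$ entries. One list, on a graph with two vertices and one loop, attains both orders. It is learnable in every dimension, yet for large $r$ and unit noise its all-path regret is at least $1/3$ after $2^{2^{r^2/8}}$ repeats. The construction performs order $r^2$ successive squarings with a constant number of matrix equations.

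## 1 Introduction

A world model calibrated on short action paths may later be used on much longer ones. Anonymous (2026) showed when this is safe for orthogonal responses on a finite graph. For semialgebraic classes, the condition is that loops generate only finitely many task-visible return types. The number of repeats then does not depend on the horizon. It depends on a separation constant, whose positivity follows from compactness.

How small can that constant be? An arbitrary dictionary can make it arbitrarily small, so the question needs a restriction on the prior. We take the prior to be a fixed list of matrix identities, the same in every dimension. Such a list cannot name a coordinate or contain a coefficient that shrinks with the dimension.

We show that the worst such priors need $2^{2^{\Theta(r^2)}}$ repeats. Below that budget, our learnable class obeys a lower bound that grows linearly with the horizon until saturation. This is the behavior that Anonymous (2026) exhibited in a class that is *not* learnable.

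The main difficulty is the exponent $r^2$. Repeated squaring along a diagonal gives only $r$ steps. Using the other entries calls for entrywise multiplication, which matrix identities do not directly provide. We approximate it with two linear matrix equations and one matrix product. The accuracy parameter of the approximation is the tiny number that the computation itself produces.

## 2 Related Work

**Calibration under reuse.** The setting, the finite-type criterion and the two-point decision argument are those of Anonymous (2026). Their exponential table bound uses a growing graph and a class that a nonlinear learner calibrates cheaply. Our graph is fixed and our sample bound covers every learner. Work on exact identification (Petreczky et al., 2013; arXiv:2612.30209) concerns noiseless data.

**Small solutions of polynomial systems.** Doubly exponential separation bounds, and their tightness by repeated squaring, are classical (Basu et al., 2006; Jeronimo et al., 2013). With one constraint per entry, $r^2$ squarings are immediate, but the list then grows with $r$. For linear matrix inequalities, Khachiyan's example and Sturm's error bound involve order $r$ squarings (Pataki & Touzov, 2024; Sturm, 2000).

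**Fixed systems in growing dimension.** The closest precedent we know is the rational index of context-free languages. A fixed grammar evaluated on an $r$-state automaton is a fixed matrix system without subtraction. Pierre (1992) proved that, for the hardest grammars, the shortest accepted word has worst-case length $2^{\Theta(r^2/\log r)}$. Long derivations give doubly exponentially small solutions (Etessami & Yannakakis, 2009). Our system uses subtraction and division and loses no logarithm.

**Degeneration and critical values.** Our quadratic weights come from Strassen's (1987) degeneration of matrix multiplication to independent scalar products. That degeneration needs its inputs masked and rearranged. We show that a fixed number of matrix equations can do this too, so the operation can be fed back into itself. Finiteness of critical values is a standard device in polynomial optimization (Nie et al., 2006).

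## 3 Problem and supplied relations

Let $G=(V,E)$ be a finite directed multigraph with $v$ vertices, all reachable from a root $o$. A model assigns $T_a\in O(r)$, $r\ge2$, to each edge, and paths compose by $T_{pq}=T_qT_p$. Fix a unit task vector $c$. Given a root path $p$ and a unit fact $e$, the learner guesses the sign of $c^\top T_pe$. An error has regret $|c^\top T_pe|$.

The *prescribed bank* consists of the $D$ scalars $c^\top T_pe_j$ with $|p|\le L=(r+1)v$. Write $\Psi(T)$ for this vector. Each scalar is observed $n$ times with independent $N(0,\sigma^2)$ noise. For a known compact class, $\mathcal R_n$ is the minimax expected regret over models, root paths and facts. The *exact table size* $B$ is the dimension of the span of the functions $T\mapsto c^\top T_pe_j$, over all root paths, on the class.

A *return type* of a strongly connected component is an irreducible constituent of the joint action of its loops at a base vertex, up to orthogonal conjugacy. It is *visible* in $T$ if it occurs in the span of the vectors $T_s^\top c$, where $s$ ranges over paths from that vertex. A semialgebraic class is *learnable* if it has finitely many visible types in total. This is equivalent both to $\mathcal R_n\to0$ and to $B<\infty$ (Anonymous, 2026, Theorem 4.2).

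A *relation list* is a finite set $\mathcal I$ of noncommutative polynomials with integer coefficients in the $T_a$ and $T_a^\top$. Its monomials need not be legal paths. It defines in every dimension the compact algebraic class

$$\mathcal K_r=\{T\in O(r)^E: f(T)=0\text{ for all }f\in\mathcal I\}.$$

For example, take a crossing $a$ followed by a loop $g$, with $T_aT_g=T_g^2T_a$. Squaring permutes the eigenvalues of $T_g$, so every $\mathcal K_r$ is learnable. The loop can nevertheless rotate a plane by only $2\pi/(2^{\lfloor r/2\rfloor}-1)$.

## 4 Fixed relations and the cost of reliable reuse

### 4.1 Approximate and exact calibration

**Theorem 4.1 (Upper bounds).** *For every $G$ and $\mathcal I$ there is a constant $C$ with the following property. If $\mathcal K_r$ is nonempty and learnable, then $B\le2^{Cr^2}$ and, for $0<\epsilon\le1$,*

$$n\ge\sigma^2(2/\epsilon)^{2^{Cr^2}}\quad\Longrightarrow\quad\mathcal R_n\le\epsilon .$$

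The lower bound allows stronger observations. A *general probe* returns $u^\top T_pe$ plus independent $N(0,\sigma^2)$ noise, for any unit vectors $u,e$ and any legal path $p$ from any vertex.

**Theorem 4.2 (One list attains both orders).** *There are a relation list, a graph consisting of parallel edges $o\to y$ and one loop at $y$, and constants $c_0,r_0>0$ such that $\mathcal K_r$ is nonempty and learnable for every $r\ge2$, and the following hold for $r\ge r_0$.*

1. *$B\ge2^{r^2/8}$.*
2. *Suppose a randomized learner makes $Q$ adaptive general probes of length at most $\ell$, and*
$$\nu:=\frac{\sigma}{\ell\sqrt Q}\ \ge\ 2^{-2^{r^2/8}}.$$
*For every $H\ge2$, its worst-case expected regret on paths of length at most $H$ is at least $c_0\min\{1,H\nu\}$. Over all paths it is at least $1/3$.*

*In particular, $\mathcal R_n\ge1/3$ whenever $n\le\sigma^2\,2^{2^{r^2/8}}$.*

The two models used in part 2 have the same crossings and the same return types. General probes expose every direction, so poor observability is not the cause of the cost.

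### 4.2 A fixed polynomial with tiny critical values

The lower bound rests on a statement about matrices alone. Put $J=m(m+3)/2$.

**Proposition 4.3 (Critical values at all scales).** *There is one noncommutative integer polynomial $\Phi$, in matrices $X_1,\dots,X_q$ and their transposes, with the following property. For all large $m$ and every integer $k$ with $4^m\le k<2^{J+m}$, the function $\operatorname{tr}\Phi$ on real $(m+1)\times(m+1)$ matrices has a critical point $X^*$ with*

$$\Phi(X^*)=\operatorname{diag}(0,\dots,0,z),\qquad z=(1+o(1))4^{-k},\qquad\|X_i^*\|_{\rm op}\le1/z .$$

*The $o(1)$ is uniform in $k$ as $m\to\infty$.*

**Why a fixed list can square so often.** We weight entries by powers of a small number $t$, so that one term dominates each upper triangular entry of a matrix product. Two linear equations move the operands into the positions this requires. A shift then passes each squared entry to the next position. A last equation sets $t$ equal to the square of the final entry, which keeps the approximation error far below every number in the chain.

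**Why the criterion survives.** These equations may have many unintended solutions, and we do not classify them. We impose the critical-point equations of $\operatorname{tr}\Phi$ on the crossings and tie the loop's angle to the critical value. A polynomial has finitely many critical values even when its critical points form a continuum. That continuum is confined to crossings, which contribute no return types.

**Why nothing is worse.** Disagreement on some path can be witnessed by a Markov path law and its Gramian. Near agreement on the bank can be witnessed by almost invariant subspaces. Both witnesses have $O(r^2)$ coordinates and satisfy conditions of bounded degree. One block of quantifier elimination then bounds the separation constant.

## 5 Discussion and limitations

The finite-type criterion decides whether calibration cost eventually stops growing with the horizon. Even for a prior of constant description length, the growth can continue to horizons doubly exponential in $r^2$. A better general guarantee needs an additional hypothesis.

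The hard class is built for the purpose, and its full cost appears only at very long horizons. We determine the order $r^2$ but not its coefficient. Our relations contain sums of matrix products. The worst case for pure word relations $T_w=I$ remains open, as does the worst case on a one-vertex graph.

## A Technical sources and scope

We use three facts from real algebraic geometry.

**(R1)** Let a subset of $\mathbb R^k$ be defined by equations and inequalities of degree at most $d\ge2$, with integer coefficients of bit size at most $\tau$. Its projection to one coordinate is defined by sign conditions on integer polynomials of bit size $\tau d^{O(k)}$ (Basu et al., 2006, Theorem 14.16). By Cauchy's root bound, a positive infimum of that projection is at least $2^{-\tau d^{O(k)}}$.

**(R2)** An algebraic subset of $\mathbb R^k$ defined in degree at most $d$ has at most $d(2d-1)^{k-1}$ connected components (Milnor, 1964).

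**(R3)** A real polynomial has finitely many critical values (the semialgebraic Sard theorem; Bochnak et al., 1998, Section 9.6).

We also use two facts about learnable classes from Anonymous (2026, Appendices B.2–B.3). Put $d_\infty(T,S)=\sup_p\|c^\top(T_p-S_p)\|$.

**(S1)** For $0<\epsilon\le1$, the number $\delta_\epsilon=\min\{1,\inf_{d_\infty(T,S)\ge\epsilon}\|\Psi(T)-\Psi(S)\|_2\}$ is positive. If $n\ge32\sigma^2D\log(2D/\beta)/\delta_\epsilon^2$, some learner has regret below $\epsilon$ on all queries with probability at least $1-\beta$.

**(S2)** Fix the crossings and the endpoint of $p$. For each $T$ and $j$, the function $p\mapsto c^\top T_pe_j$ is a linear combination of products with one factor per visited component. Each factor is an entry of a model-independent transport of one visible type along the internal segment.

## B Proof of the upper bounds

Constants in this appendix depend only on $G$ and $\mathcal I$. For models $T,S$, set

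$$\widehat T_a=T_a\oplus S_a,\qquad \hat c=\binom{c}{-c},\qquad \widehat I=\binom{I}{I}.$$

Then $c^\top(T_p-S_p)=\hat c^\top\widehat T_p\widehat I$.

### B.1 A witness for agreement on the bank

Call $(T,S)$ *$\eta$-matched* if there are orthogonal projectors $\Pi_x$ on $\mathbb R^{2r}$, $x\in V$, with

$$\Pi_o\widehat I=\widehat I,\qquad\|\Pi_x\hat c\|\le\eta,\qquad\|(I-\Pi_y)\widehat T_a\Pi_x\|_F\le\eta\quad(a:x\to y).$$

Inserting a projector after each edge and telescoping gives

$$\|c^\top(T_p-S_p)\|\le2(|p|+1)\eta.\tag{1}$$

**Lemma B.1.** *If $0<\eta\le1$ and $\|\Psi(T)-\Psi(S)\|_\infty\le(\eta/6r^2)^{rv+1}$, then $(T,S)$ is $\eta$-matched.*

*Proof.* At each vertex $x$, start with the $r$ orthonormal columns of $\widehat T_{p_x}\widehat I/\sqrt2$, where $p_x$ is a shortest root path to $x$. Suppose a chosen vector $u$ at $x$ and an edge $a:x\to y$ put $\widehat T_au$ at distance more than $\eta/2r$ from the span chosen at $y$. Then add the normalized residual at $y$. This can happen at most $rv$ times.

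After $i$ additions, each chosen vector is a combination of vectors $\widehat T_p\widehat Ie_j$, over root paths to its vertex with $|p|\le v-1+i$. Its coefficients have $\ell_1$ norm at most $(6r^2/\eta)^i$, since one addition multiplies the bound by at most $(1+2r)2r/\eta$. All these paths lie in the bank. Hence every chosen $u$ satisfies $|\hat c^\top u|\le\eta/6r^2$. There are at most $2r$ chosen vectors per vertex, so the projectors onto the final spans meet the three conditions. ∎

### B.2 A witness for disagreement on some path

A *stopping rule* $\pi$ specifies at each vertex $x$ a stopping probability $\pi_x>0$ and probabilities $\pi_a\ge0$ for the outgoing edges, with total one. It defines a random root path $p$. The equations

$$\Gamma_x=\pi_x\hat c\hat c^\top+\sum_{a:x\to y}\pi_a\widehat T_a^\top\Gamma_y\widehat T_a\tag{2}$$

have a unique solution, by contraction. Expanding it gives

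$$\mathcal E_\pi:=\operatorname{tr}(\widehat I^\top\Gamma_o\widehat I)=\mathbb E_p\|c^\top(T_p-S_p)\|^2.$$

**Lemma B.2.** $(2r)^{-2v}d_\infty(T,S)^2\le\sup_\pi\mathcal E_\pi\le d_\infty(T,S)^2.$

*Proof.* The second inequality is immediate. For the first, fix a root path with internal segments $p_1,\dots,p_h$, $h\le v$, ending at $y_1,\dots,y_h$.

In the $i$th visited component, choose internal edges uniformly, with one exception. At $y_i$, with probability $\lambda$, take the path's next crossing, or stop if $i=h$. In a component without internal edges, do so at once. This rule stops almost surely. Its path law is therefore a total-variation limit of laws with all $\pi_x>0$.

Let $\mathcal G_i$ be the compact group generated by the $\widehat T$-products of loops at $y_i$. The product over the $i$th component consists of a first passage to $y_i$, which lies in $\mathcal G_i\widehat T_{p_i}$, followed by a geometric number of independent first returns. In a nontrivial irreducible unitary representation of $\mathcal G_i$, the mean $A$ of one first return has no nonzero fixed vector, because first returns generate $\mathcal G_i$. Thus $\lambda(I-(1-\lambda)A)^{-1}\to0$ as $\lambda\to0$. By Peter–Weyl, the component products converge in law to $g_i\widehat T_{p_i}$, with independent Haar elements $g_i$.

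Each coordinate of the resulting row is a function $f$ on $\prod_i\mathcal G_i$. It lies in a translation-invariant space of dimension at most $(2r)^{2h}$. The reproducing kernel of such a space is constant on the diagonal and equals the dimension there. Hence $|f(1)|^2\le(2r)^{2v}\mathbb E|f|^2$. Sum over coordinates and take the supremum over paths. ∎

### B.3 The number of repeats

We may assume that $\epsilon$ is a power of $1/2$. Put $\epsilon'=(2r)^{-2v}\epsilon^2/8$. Let $\mathcal Z$ be the set of $\eta>0$ for which some $\eta$-matched pair in $\mathcal K_r$ has $\mathcal E_\pi\ge\epsilon'$ for some $\pi$. Such a pair has $d_\infty\ge\sqrt{\epsilon'}$. By (1) and (S1), $\inf\mathcal Z>0$, with $\inf\emptyset=\infty$.

The set $\mathcal Z$ is the projection of a system in $T,S,\Pi,\pi,\Gamma,\eta$. That system has $O(r^2)$ variables, bounded degree and bit size $O(\log(r/\epsilon))$. By (R1), $\eta=(\epsilon/2)^{2^{C_1r^2}}$ lies outside $\mathcal Z$ for a suitable $C_1$.

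A pair with $d_\infty\ge\epsilon/2$ has $\mathcal E_\pi\ge\epsilon'$ for some $\pi$, by Lemma B.2. It is therefore not $\eta$-matched, and Lemma B.1 gives

$$\delta_{\epsilon/2}\ge(\eta/6r^2)^{rv+1}.$$

Apply (S1) with precision and failure probability $\epsilon/2$. Since regret is at most one and $D=2^{O(r)}$, this proves the bound on $n$.

### B.4 The exact table

Fix a component with base vertex $x_0$. Its return group is generated by the products $R_i(T)$ along a fixed finite list of loops. The visible space at $x_0$ is the range of $\Gamma_{x_0}$, where now

$$\Gamma_x=cc^\top+\frac1{|E|+1}\sum_{a:x\to y}T_a^\top\Gamma_yT_a.$$

For $d\le r$, consider the algebraic set of tuples $(T,\Gamma,F,U)$ satisfying these equations and

$$T\in\mathcal K_r,\qquad U=\Gamma_{x_0}F\in\mathbb R^{r\times d},\qquad U^\top U=I,\qquad(I-UU^\top)R_i(T)U=0.$$

The tuple $(U^\top R_i(T)U)_i$ is a direct sum of visible types. By learnability it lies in one of finitely many disjoint compact conjugacy orbits. Its orbit is therefore constant on each connected component of the set. Every visible type of dimension $d$ arises in this way. By (R2), the number $F_*$ of visible types is $2^{O(r^2)}$.

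By (S2), the functions $(p,j)\mapsto c^\top T_pe_j$, as $T$ varies, span a space of dimension $O\big(r(r^2F_*)^v\big)$. Row rank equals column rank, so $B=2^{O(r^2)}$. This completes the proof of Theorem 4.1. ∎

## C Constructions and lower bounds

In C.1–C.3, matrices are indexed by $0,\dots,m$, and implied constants are absolute. Let $Z$ be the shift $Ze_i=e_{i+1}$, with $Ze_m=0$. Let $R$ be the reversal $Re_i=e_{m-i}$, and let $P=e_0e_0^\top$. These matrices are treated as constants until C.3.

A *program* is a sequence of steps whose length and form do not depend on $m$. Each step defines a matrix $Y$, either as a polynomial in earlier matrices and their transposes, or as the solution of a nonsingular linear equation $\sum_lA_lYA_l'=A''$. For $0<t\le1/10$, call a quantity *moderate* if its absolute value is at most $t^{-m^{O(1)}}$.

### C.1 Entrywise products from matrix equations

Encode an array $x$ as the matrix $\langle x\rangle$ with entries $t^{-(i-j)^2}x_{ij}$. Arrays carry the maximum norm.

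**Lemma C.1.** *There are bilinear maps $\mu_t$ on arrays, analytic in $t$ and of norm at most $5$ for complex $|t|\le1/10$, with*

$$\mu_0(x,x')_{ij}=\mathbf 1[i\le j]\,x_{ij}x'_{ij}.$$

*For $0<t\le1/10$, one program computes $\langle x\rangle\star\langle x'\rangle:=\langle\mu_t(x,x')\rangle$ from $tI$, $\langle x\rangle$ and $\langle x'\rangle$. For bounded $x,x'$, all its entries and the reciprocal determinants of its linear equations are moderate.*

*Proof.* For any matrix $A$, the equation $Y=PAP+ZYZ^\top$ gives $Y=A_{00}I$. The equations

$$\Delta=P+tZ\Delta Z^\top,\qquad\mathsf V=(I-Z)^{-1}P+t\Delta^2\mathsf V\Delta^2Z^\top,\qquad\mathsf W=(I-Z)^{-1}P+\Delta^{-2}\mathsf WZ^\top$$

give

$$\Delta=\operatorname{diag}(t^i),\qquad\mathsf V_{ik}=t^{2ik+k^2},\qquad\mathsf W_{kj}=t^{-2kj}.$$

From $(R\mathsf VR)_{00}=t^{3m^2}$ we obtain $sI$ with $s=t^{6m^2}$. Then $\Sigma=P+s^2Z\Sigma Z^\top$ gives $\Sigma=\operatorname{diag}(s^{2i})$. All these linear equations are unipotent, except for the inversion of $\Delta$, whose determinant is a power of $t$ with exponent $O(m^3)$. The weights satisfy

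$$\mathsf V_{ik}\mathsf W_{kj}=t^{-(i-j)^2}\,t^{(i+k-j)^2}.\tag{3}$$

Define $Y$ and $Y'$ by

$$\Sigma\big(Y\mathsf W-\langle x\rangle\big)+sYR\Sigma=0,\qquad\Sigma\big(\mathsf VY'-\langle x'\rangle\big)+sY'\Sigma=0,\tag{4}$$

and output $YY'$.

Write $Y_{ik}=\mathsf V_{ik}y_{ik}$ and $Y'_{kj}=\mathsf W_{kj}y'_{kj}$. In entry $(i,j)$ of either equation, the two terms carry factors $s^{2i}$ and $s^{2j+1}$. Their remaining weights differ by a factor $t^e$ with $|e|\le4m^2$. Thus the first term has the lower power of $t$ exactly when $i\le j$. After division by the lower power, the first equation in (4) becomes

$$\begin{aligned}
\sum_kt^{(i+k-j)^2}y_{ik}-x_{ij}+t^{e_{ij}}y_{i,m-j}&=0&&(i\le j),\\
y_{i,m-j}+t^{e_{ij}}\Big(\sum_kt^{(i+k-j)^2}y_{ik}-x_{ij}\Big)&=0&&(i>j),
\end{aligned}$$

with integers $e_{ij}\ge1$. The second has the same form, with $y'_{kj}$, $x'_{ij}$ and $y'_{ij}$ in place of $y_{ik}$, $x_{ij}$ and $y_{i,m-j}$.

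At $t=0$ the two systems read

$$y_{i,j-i}=x_{ij},\quad y'_{j-i,j}=x'_{ij}\quad(i\le j),\qquad\qquad y_{i,m-j}=0,\quad y'_{ij}=0\quad(i>j).$$

Each unknown occurs exactly once, so both coefficient matrices are permutation matrices. For $|t|\le1/10$, each of their rows changes by less than $1/2$ in $\ell_1$ norm. Both systems are therefore nonsingular, with analytic solutions satisfying $\|y\|\le2\|x\|$ and $\|y'\|\le2\|x'\|$. Their determinants have modulus at least $2^{-(m+1)^2}$. Undoing the row and column scalings multiplies these by powers of $t$ with exponents polynomial in $m$.

By (3), $YY'=\langle\mu_t(x,x')\rangle$, where

$$\mu_t(x,x')_{ij}=\sum_kt^{(i+k-j)^2}y_{ik}y'_{kj}.$$

This has norm at most $4\sum_{l\in\mathbb Z}10^{-l^2}<5$. At $t=0$ only the term $k=j-i$ remains. ∎

### C.2 A computation that supplies its own accuracy

Number the cells $i\le j$ as $0,\dots,J$. Traverse the diagonals $j-i=0,1,\dots,m$ in turn, each from top to bottom. Cell $0$ is $(0,0)$ and cell $J$ is $(0,m)$. Define

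$$\mathcal S(A)=ZAZ^\top+t^{-1}PRA^\top R\Delta^{-2}Z^\top .$$

The first term moves entries along their diagonals. The second moves entry $(m-d,m)$ to $(0,d+1)$ and multiplies it by $t^{-(2d+1)}$, which is exactly the change in encoding weight. On encoded arrays, $\mathcal S$ therefore sends the value in cell $l$ to cell $l+1$.

Take three unknown matrices $M$, $\mathsf B=\langle b\rangle$ and $\mathsf X=\langle x\rangle$, where $t=M_{00}$. Impose

$$\begin{aligned}
\mathsf B\star\mathsf B&=\mathsf B,\\
\mathsf X&=P+\mathcal S\big(\mathsf X\star\mathsf X-\tfrac12\mathsf B\star(\mathsf X\star\mathsf X)\big),\\
M&=(P\mathsf VRP\mathsf XRP)^2 .
\end{aligned}\tag{5}$$

Since $\mathsf V_{0m}=t^{m^2}$, the last equation says $M=x_J^2P$.

**The ideal computation.** Write the first two equations, in the coordinates $w=(b,x)$, as $F(w,t)=0$. By Lemma C.1, $F$ extends analytically to $t=0$. Cauchy estimates bound its first and second derivatives by absolute constants on $\|w\|\le2$, $|t|\le1/20$. At $t=0$ the equations set the cells below the diagonal to zero and require

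$$b_l^2=b_l,\qquad x_0=1,\qquad x_{l+1}=(1-b_l/2)\,x_l^2 .$$

Write the integer of Proposition 4.3 as $k=2^mk_1+k_0$, with $2^m\le k_1<2^J$ and $0\le k_0<2^m$. Let $b_0,\dots,b_{J-1}$ be the binary digits of $k_1$, most significant first, and let $b_J=0$. This gives a solution $w_0$ with $x_J=2^{-k_1}$.

The Jacobian $\partial_wF(w_0,0)$ is triangular with diagonal entries $\pm1$. Each squaring at most doubles a perturbation of $x$, so the inverse has norm at most $2^{J+2}$.

**The actual solution.** For small absolute constants $c_1,c_2$ and $|t|\le c_24^{-J}$, the map

$$w\mapsto w-\partial_wF(w_0,0)^{-1}F(w,t)$$

is a $\frac12$-contraction of the ball of radius $c_12^{-J}$ about $w_0$. Its fixed point $w(t)$ satisfies

$$\|\partial_wF(w(t),t)^{-1}\|\le2^{J+3},\qquad\|w'(t)\|=O(2^J).$$

For large $m$ this applies on $0\le t\le2\cdot4^{-k_1}$, because $k_1\ge2^m$. On that interval,

$$x_J(t)^2=4^{-k_1}\big(1+O(2^{J-k_1})\big),\qquad\frac{d}{dt}x_J(t)^2=O(2^{J-k_1}).$$

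Hence $t=x_J(t)^2$ has a solution $t=4^{-k_1}(1+O(2^{J-k_1}))$, and this solves (5). The Jacobian determinant of $(F,\,t-x_J^2)$ there is

$$\det(\partial_wF)\,\Big(1-\frac d{dt}x_J(t)^2\Big),$$

whose reciprocal is moderate. Returning to the matrices in (5) multiplies the determinant by a power of $t$ with exponent polynomial in $m$. The other entries of $M$ contribute an identity block.

**The output.** Let $\Pi$ be the diagonal projection whose first $m$ entries are the binary digits of $k_0$, most significant first, and whose last entry is zero. Add an unknown $U$ with

$$U=tP+Z\big(I-\tfrac34\Pi\big)U^2Z^\top .\tag{6}$$

This has a diagonal solution, at which its Jacobian in $U$ is unipotent. The last diagonal entry is

$$z=t^{2^m}4^{-k_0}=(1+o(1))4^{-k}.\tag{7}$$

Now introduce one unknown matrix and one equation for each program step, including the computation of $tI$ and $t^{-1}I$, and clear the denominators $2$ and $4$. We obtain a fixed list of integer polynomial equations

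$$F_j(W;Z,R,P,\Pi)=0,\tag{8}$$

with as many matrix equations as there are unknown matrices in $W$.

By a Schur complement, the Jacobian determinant of (8) is, up to sign, the product of those of the program steps, of (5) and of (6). Its reciprocal is therefore moderate. The Jacobian has $O(m^2)$ rows and moderate entries. By Cramer's rule, its inverse has moderate entries.

### C.3 Proof of Proposition 4.3

We first make the constants into variables. Each $A\in\{Z,R,P,\Pi\}$ is a partial permutation matrix. Introduce variables $N$ and $N_A$, with equations

$$N=N^\top,\qquad N_AN=NN_A,\qquad N_AA=AN,\qquad AA^\top A=A.\tag{9}$$

They hold for $N=\operatorname{diag}(0,\dots,m)$ and the following diagonal $N_A$. Its $i$th entry is $j$ if $A_{ij}=1$, and is $-1$ if row $i$ of $A$ vanishes.

We claim that every solution of the linearization of (9) has $\dot A=[\Omega,A]$ for one skew matrix $\Omega$, common to the four matrices $A$. Since $N$ has distinct eigenvalues, we can subtract an infinitesimal orthogonal conjugation to make $\dot N$ diagonal. The second equation then makes $\dot N_A$ diagonal. Wherever $A_{ij}=0$, the third gives $((N_A)_{ii}-j)\dot A_{ij}=0$, so $\dot A_{ij}=0$. On the support of $A$, the fourth gives $3\dot A_{ij}=\dot A_{ij}$. This proves the claim.

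Write (9) as $F'_l=0$. With new matrix variables $\Lambda_j,\Lambda'_l$, define

$$\Phi_0=RPRU+\sum_j\Lambda_j^\top F_j,\qquad\Phi=\Phi_0+\sum_l(\Lambda_l')^\top F'_l .$$

This polynomial does not depend on $m$ or $k$. At our solution, $\Phi=\operatorname{diag}(0,\dots,0,z)$, and the gradient of $\operatorname{tr}\Phi$ in $\Lambda,\Lambda'$ vanishes. By C.2, a moderate choice of $\Lambda$ makes the gradient in $W$ vanish too.

The function $\operatorname{tr}\Phi_0$ is invariant under simultaneous orthogonal conjugation and does not involve $N$ or $N_A$. It is now stationary in $W$ and $\Lambda$. By the claim, its gradient in the variables of (9) annihilates the kernel of the Jacobian of (9). That gradient therefore lies in the row space, and some $\Lambda'$ cancels it.

This Jacobian is an integer matrix whose size and entries are polynomial in $m$. The product of its nonzero squared singular values is a positive integer, so each nonzero singular value is at least $2^{-m^{O(1)}}$. Thus $\Lambda'$ can be chosen moderate.

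We have found a critical point with moderate entries. By (7), $1/z\ge t^{-2^m}$, which exceeds its operator norms for large $m$. ∎

### C.4 The relation list and its return types

Let $\kappa=\deg\Phi$. The gradient of $\operatorname{tr}\Phi$ in $X_i$ is a noncommutative integer polynomial $\nabla_i\Phi$, the same in every dimension.

The graph has a loop $g$ at $y$ and a crossing $a_0$. It has four more crossings for each of the symbols $X_1,\dots,X_q,A_1,A_2$, and each symbol abbreviates the sum of its four responses. Put $\Theta=2I-T_g-T_g^\top$. For a polynomial $f(X)$ of degree at most $\kappa$, obtain $f^\sharp$ by multiplying each monomial of degree $j$ by $\Theta^{\kappa-j}$. The relation list is

$$\begin{gathered}
T_{a_0}=I,\qquad[\Theta,X_i]=[\Theta,A_1]=[\Theta,A_2]=0,\\
(\nabla_i\Phi)^\sharp=0,\qquad\Phi^\sharp-\Theta^{\kappa+1}=[A_1,A_2].
\end{gathered}\tag{10}$$

In every dimension there is a *trivial solution*, with $T_g=I$ and each symbol equal to $I+I-I-I$. Solutions are closed under direct sums and simultaneous orthogonal conjugation.

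**Every dimension is learnable.** Consider any solution in dimension $r$. Let $\theta\ne0$ be an eigenvalue of the symmetric matrix $\Theta$, with multiplicity $d$. All the symbols and their transposes preserve its eigenspace. On that space, (10) says that $X/\theta$ is a critical point of $\operatorname{tr}\Phi$. Taking the trace of the last relation there gives

$$\operatorname{tr}\Phi(X/\theta)=d\theta.$$

By (R3), applied for each $d\le r$, the number $\theta$ belongs to a finite set depending only on $r$. So $T_g$ has finitely many possible eigenvalues, and hence finitely many irreducible constituents up to conjugacy. There is no other loop. Thus $\mathcal K_r$ is learnable.

**Small angles occur.** Take $X^*$ and $z$ from Proposition 4.3, with $2(m+1)\le r$. Put $\theta=z/(m+1)$, and define $\varphi\in(0,\pi)$ by $2-2\cos\varphi=\theta$. In dimension $2(m+1)$, set

$$X_i=\theta X_i^*\otimes I_2,\qquad T_g=I_{m+1}\otimes\operatorname{Rot}(\pm\varphi),$$

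where $\operatorname{Rot}$ denotes a planar rotation. For either sign, $\Theta=\theta I$, the gradient relations hold, and $\|X_i\|_{\rm op}\le1$.

The matrix $\theta^\kappa(\Phi(X^*)-\theta I)$ is diagonal and has trace zero. Let $\Xi$ be the diagonal matrix of its partial sums, so $\|\Xi\|_{\rm op}\le1$. That matrix equals $[Z^\top,Z\Xi]$. Hence $A_1=Z^\top\otimes I_2$ and $A_2=Z\Xi\otimes I_2$ satisfy the last relation.

It remains to write each symbol as a sum of four orthogonal matrices. This is possible for every contraction in even dimension. By the singular value decomposition, it suffices to treat blocks $\alpha I_2+\beta\operatorname{diag}(1,-1)$ with $|\alpha|,|\beta|\le1$. Each of $\alpha I_2$ and $\beta I_2$ is a rotation plus its transpose, which gives the four terms.

Pad with a trivial solution to dimension $r$, and conjugate so that $c$ lies in one of the rotated planes. We obtain models $T^+,T^-\in\mathcal K_r$ that differ only in the sign of

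$$\varphi=(1+o(1))\,2^{-k}/\sqrt{m+1},\qquad4^m\le k<2^{J+m}.\tag{11}$$

### C.5 Proof of the table and risk bounds

For $m=\lfloor r/2\rfloor-1$ and large $r$, we have $J+m\ge r^2/8+1$. Thus (11) supplies at least $2^{r^2/8}$ distinct angles. On the corresponding models, the path $a_0g^h$ with fact $c$ has score $\cos(h\varphi)$, a polynomial of degree $h$ in $\cos\varphi$. These polynomials span all functions on that finite set of models. This proves part 1 of Theorem 4.2.

For large $m$, consecutive angles in (11) have ratio less than $3$, and the ranges for $m$ and $m+1$ overlap. So there is an absolute $\rho\in(0,0.1]$ such that, for large $r$, an available angle lies in $[\xi/3,\xi]$ whenever $\frac14\,2^{-2^{r^2/8}}\le\xi\le\rho$. Choose such an angle $\varphi$ for $\xi=\min\{\rho,\nu/4\}$.

The two models have equal crossings and $\|T_g^+-T_g^-\|_{\rm op}\le2\varphi$. The means of any permitted probe therefore differ by at most $2\ell\varphi$. By the chain rule, the laws of the adaptive transcripts satisfy

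$$\mathrm{KL}\le\frac{2Q\ell^2\varphi^2}{\sigma^2}=\frac{2\varphi^2}{\nu^2}\le\frac18 .$$

By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $e$ be a unit vector orthogonal to $c$ in its rotated plane. Query $a_0g^h$ with fact $e$, where $h=\min\{H-1,\lfloor\pi/(2\varphi)\rfloor\}$. This query is fixed before any noise is drawn, and its scores in the two models are $\pm\sin(h\varphi)$. The learner's two error probabilities sum to at least $3/4$. In one model, its expected regret is therefore at least

$$\tfrac38\sin(h\varphi)\ge c_0\min\{1,H\nu\}.$$

Without a horizon restriction, $h=\lfloor\pi/(2\varphi)\rfloor$ gives at least $\frac38\cos\varphi>\frac13$. This proves part 2.

For the prescribed bank, $Q=nD$ and $\ell=L$, and on this graph $D$ and $L$ are polynomial in $r$. For large $r$, the condition on $\nu$ therefore holds whenever $n\le\sigma^22^{2^{r^2/8}}$. This completes the proof of Theorem 4.2. ∎
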